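# On performance of the Pure Greedy Algorithm near the critical coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the Pure Greedy Algorithm (PGA) performs on nearly $m$-sparse signals when the coherence $M$ of the dictionary approaches and then crosses $\frac1{2m-1}$. In the whole range below this value we prove a Lebesgue-type inequality with the exact exponential rate and the sharp growth of the constant. At the critical value the worst-case rate on $m$-sparse signals drops at once from exponential to $n^{-0.182\ldots}$, the rate of PGA on the convex hull of an arbitrary dictionary. These results give the worst-case number of iterations, up to absolute constants, for every sparsity and coherence. We also find the exact order of the error for signals with $\ell_p$ coefficients, $0<p\le1$: incoherence delays saturation for about $1/M$ steps and no longer.

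## 1. Introduction

The Pure Greedy Algorithm, or Matching Pursuit, converges exponentially on $m$-sparse signals if the dictionary has coherence $M<\frac1{2m-1}$ [3]. Temlyakov and Zheltov [11] showed that this threshold is sharp for the Orthogonal Greedy Algorithm (OGA). For PGA they proved an additive-type Lebesgue inequality, and deduced that during somewhat fewer than $1/M$ steps PGA follows any polynomial rate of best approximation. They contrasted this with the example of DeVore and Temlyakov [2], a 2-sparse signal on which PGA saturates at the rate $n^{-1/2}$, and observed that its dictionary has the large coherence $0.61$.

This raises the question we answer here. *How much coherence does it take to make PGA saturate, and what happens to the Lebesgue inequality as that amount is approached?*

In Section 2 we extend the Lebesgue-type inequality for PGA up to the threshold and to arbitrarily many steps. In Section 3 we state its consequences for the number of iterations and for saturation. In Section 4 we construct dictionaries showing that the inequality is sharp and that saturation begins exactly at the threshold. The remaining proofs are in Section 5.

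Let $H$ be a real Hilbert space. A *dictionary* $\mathcal D$ is a set of unit vectors (atoms) with dense span. It is *$M$-coherent* if $|\langle\varphi,\psi\rangle|\le M$ for all distinct $\varphi,\psi\in\mathcal D$. For a finite set of atoms $\Phi$, we write $\Phi x$ for their combination with coefficients $x$, and $\Phi^*f$ for the vector of their scalar products with $f$. The error of best $m$-term approximation is
$$\sigma_m(f):=\inf_{|\Phi|\le m}\ \inf_x\|f-\Phi x\|.$$

PGA starts from $f_0:=f$ and repeats the following for $n=1,2,\dots$:

- choose $\varphi_n\in\mathcal D$ maximizing $|\langle f_{n-1},\varphi\rangle|$, and call the maximum $c_n$;
- set $f_n:=f_{n-1}-\langle f_{n-1},\varphi_n\rangle\varphi_n$.

Thus $\|f_n\|^2=\|f_{n-1}\|^2-c_n^2$. As usual, we assume that the maximizers exist. Upper bounds hold for every *realization*, that is, for every way of resolving ties.

Throughout, $m\ge2$, $0<M<1$, and
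$$\theta:=1-(2m-1)M,\qquad \nu:=1-(m-1)M=\theta+mM.$$
The threshold is $\theta=0$, and $\nu>\frac12$ whenever $\theta\ge0$. The letters $C,c$ denote positive absolute constants that may change from line to line. The sign $\asymp$ denotes a two-sided estimate with such constants.

## 2. Lebesgue-type inequalities for PGA

Building on Tropp's analysis of OGA [12], Gribonval and Vandergheynst [3] proved the following.

**Theorem 1.** *If $\theta>0$ and $f$ is $m$-sparse over an $M$-coherent dictionary, then $\|f_n\|\le(1-\nu/m)^{n/2}\|f\|$.*

For general signals, and a smaller range of $m$, they bounded the number of steps needed to come within a factor of order $\sqrt m$ of $\sigma_m(f)$. Temlyakov and Zheltov [11, Theorem 8] traded this factor for an additive term.

**Theorem 2.** *For every $M$-coherent dictionary and every $f\in H$,*
$$\|f_m\|^2\le 9Mm\|f\|^2+\sigma_m(f)^2,\quad\text{if } m\le\frac1{2M}.$$

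This is informative only for $mM<\frac19$. For comparison, Livshitz [7] showed that the error of OGA after $2m$ steps is at most $3\sigma_m(f)$ if $mM\le\frac1{20}$.

For general dictionaries, the behavior of PGA is governed by the numbers $\gamma=1.152\ldots$, $\lambda=1.275\ldots$ and $\alpha=0.182\ldots$ that satisfy
$$\lambda^{\gamma+2}=1+\gamma,\qquad \gamma(\lambda-1+\lambda^{-\gamma-1})=1,\qquad \alpha=\frac{\gamma}{2(2+\gamma)}.\tag{1}$$
The upper bound below is due to Sil'nichenko [8]. Its sharpness was proved by Klusowski and Siegel [4], who developed constructions of Livshitz and Temlyakov.

**Theorem 3.** *If $f$ is in the closed convex hull of $\pm\mathcal D$, then $\|f_n\|\le Cn^{-\alpha}$. No larger exponent works for all dictionaries.*

The signal in [4] is 2-sparse, but its two atoms are almost parallel, so the coherence is close to 1.

Our inequality involves two more quantities. For $\theta>0$ define $q\in(0,1)$ and $\Lambda$ by
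$$M\big(q^{-1}+q^{-2}+\dots+q^{-(m-1)}\big)=1,\qquad \Lambda:=\frac1{\theta\sqrt{\theta+1/m}}.\tag{2}$$
Estimating the sum by the arithmetic-geometric mean inequality, and then by its largest term, we get
$$((m-1)M)^{2/m}\le q\le((m-1)M)^{1/(m-1)}.\tag{3}$$

**Theorem 4.** (Lebesgue-type inequality up to the threshold) *Let $(2m-1)M<1$. For every $M$-coherent dictionary, every $f\in H$, and all integers $k\ge0$ and $n\ge10m$,*
$$\|f_{k+n}\|\le C\Big(\frac mn\Big)^{\alpha}\Big(q^k\|f\|+\Lambda\,\sigma_m(f)\Big)+C\sigma_m(f).$$

We show in Section 4 that the number $q$, the exponent $\alpha$ and the order of $\Lambda$ are all best possible.

The rate $q$ does not deteriorate at the threshold. If $m\to\infty$ and $\theta\to0$, then $q^m\to e^{-u}=0.284\ldots$, where $u>0$ solves $e^u=1+2u$. The corresponding factor in Theorem 1 is $e^{-1/4}=0.778\ldots$. What deteriorates is the stability: $\Lambda\asymp\theta^{-3/2}$ for $\theta\ge1/m$, and $\Lambda\asymp\sqrt m/\theta$ for smaller $\theta$.

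Taking $n=10m$ and using (3), we obtain an inequality with no additive term and no factor $\sqrt m$.

**Corollary 5.** *Let $0<\delta<1$ and $m\le\frac{1-\delta}{2M}$. For every $M$-coherent dictionary and every $f$ with $\sigma_m(f)>0$,*
$$\|f_n\|\le C\delta^{-3/2}\sigma_m(f),\quad\text{if } n\ge m\left(10+\frac{\ln(\|f\|/\sigma_m(f))}{\ln(1/(mM))}\right).$$

## 3. Number of iterations and saturation

Let $N(\varepsilon,\sigma)$ be the least $n$ such that $\|f_n\|\le\varepsilon$ for all $M$-coherent dictionaries, all $f$ with $\|f\|\le1$ and $\sigma_m(f)\le\sigma$, and all realizations. Our upper bounds and examples determine this number for all $m$ and $M$.

**Corollary 6.** *There are absolute constants $C,c$ such that, whenever $0\le C\sigma<\varepsilon\le c$,*
$$N(\varepsilon,\sigma)\asymp
\begin{cases}
m+\dfrac{\ln(1/\varepsilon)}{\ln(1/q)}+m\left(\dfrac{\min\{1,\Lambda\sigma\}}{\varepsilon}\right)^{1/\alpha}, & M<\dfrac1{2m-1},\\[3mm]
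\dfrac m\nu\,\varepsilon^{-1/\alpha}, & \dfrac1{2m-1}\le M<\dfrac1{m-1}.
\end{cases}$$
*If $M\ge\frac1{m-1}$, then $N(\varepsilon,\sigma)=\infty$.*

Without noise, the cost jumps at the threshold from $m\ln(1/\varepsilon)$ to $m\varepsilon^{-5.47\ldots}$. Any amount of noise makes the threshold felt in advance. For $\theta\ge1/m$ and arbitrarily small $\sigma>0$, the cost of reaching the noise level contains the term $m\theta^{-3/(2\alpha)}=m\theta^{-8.2\ldots}$.

We turn to polynomial rates. In [11, Corollary 10] these are matched for $n\le c(\delta)M^{-1/(1+\delta)}$. A short recursion removes $\delta$.

**Corollary 7.** *Let $\mathcal D$ be $M$-coherent and $r>0$. If $\|f\|\le1$ and $\sigma_j(f)\le j^{-r}$ for $1\le j\le1/M$, then $\|f_n\|\le C(r)n^{-r}$ for $1\le n\le1/M$.*

After $1/M$ steps saturation returns, and we can give its exact order.

**Corollary 8.** *Let $0<p\le1$ and $r=\frac1p-\frac12$. For all $n\ge1$, with constants depending only on $p$,*
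$$\sup\|f_n\|\asymp n^{-r}(1+Mn)^{r-\alpha}.$$
*The supremum is over all $M$-coherent dictionaries, all $f=\sum_\varphi x_\varphi\varphi$ with $\sum|x_\varphi|^p\le1$, and all realizations.*

So no positive bound on the coherence improves the exponent in Theorem 3. This is in contrast to cumulative coherence: Livshitz [6] obtained the rate $n^{-1/2}$ when $\sup_\varphi\sum_{\psi\ne\varphi}|\langle\varphi,\psi\rangle|<\frac13$.

## 4. Incoherent dictionaries on which PGA is slow

Both examples in this section use $m$ atoms with all mutual scalar products equal to $-M$. This configuration comes from the sharpness examples in [11, Theorem 11] and [1]. By itself, it shows that $q$ is the exact rate.

**Theorem 9.** *If $\theta>0$, there are an $M$-coherent dictionary and an $m$-sparse $f\neq0$ such that every realization satisfies $\|f_n\|\ge\frac12q^{n+m}\|f\|$ for all $n$.*

*Proof.* The $m\times m$ matrix with diagonal entries $1$ and other entries $-M$ has eigenvalues $1+M$ and $\nu$. Let $\mathcal D$ have this Gram matrix, and let $f$ be the sum of its atoms. Then $\|f\|^2=m\nu$, and every atom has scalar product $\nu$ with $f$.

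Step $n$ resets one scalar product to zero and increases all the others by $Mc_n$. During any $m-1$ steps some atom is not selected. Hence $c_n\ge\nu$ for $n\le m$, and
$$c_n\ge M(c_{n-1}+\dots+c_{n-m+1})\quad\text{for } n>m.$$
By (2) and induction, $c_n\ge\nu q^n$. Therefore
$$\|f_n\|^2\ge c_{n+1}^2+\dots+c_{n+m}^2\ge\nu q^{2(n+m)}\|f\|^2.\qquad\square$$

The next theorem is our main example.

**Theorem 10.** *Let $(m-1)M<1$. There are an $M$-coherent dictionary and a unit vector $f$ such that*

- *$f$ is $m$-sparse if $\theta\le0$, and $\sigma_m(f)\le C/\Lambda$ if $\theta>0$;*
- *$\|f_n\|\ge c\,(1+\nu n/m)^{-\alpha}$ for all $n\ge0$.*

*If $\theta\ne0$, the lower bound holds for every realization. If $\theta=0$, the first step is a tie between the support of $f$ and other atoms, and the bound holds whenever one of the other atoms is chosen.*

For instance, coherence $\frac13$ already allows a 2-sparse signal with error of order $n^{-\alpha}$. The tie at $\theta=0$ cannot be avoided. For an $m$-sparse $f=\Phi x$, the largest absolute scalar product on the support is at least $\nu\|x\|_1/m=M\|x\|_1$, and outside the support it is at most $M\|x\|_1$.

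Theorem 10 also shows that Theorem 4 is sharp. Let $\theta>0$ and $n\ge m$. If $\|f_n\|\le\varepsilon\|f\|+L\sigma_m(f)$ holds for all signals and all $M$-coherent dictionaries, and $\varepsilon\le c(m/n)^\alpha$ with $c$ small enough, then $L\ge c\Lambda(m/n)^\alpha$.

The construction uses the following version of the lower bound in Theorem 3. We need control of the coherence and the exponent $\alpha$ itself, so we give a separate proof in Section 5.

**Lemma 11.** *There is an absolute constant $A\ge1$ with the following property. For each $0<b\le1$ there are a $\frac{b^2}2$-coherent dictionary $\mathcal G$ and a unit vector $v$ on which PGA has a unique realization. Its residuals $v_n$ and coefficients $d_n>0$ satisfy*
$$d_1\le \frac b2,\qquad |\langle v_n,v\rangle|\le\frac Ab\,d_{n+1},\qquad \|v_n\|\ge(1+b^2n)^{-\alpha}\qquad(n\ge0).$$

*Proof of Theorem 10.* The idea is to offer PGA a set of orthonormal atoms that remove most of the signal. What remains is a small multiple of $v$, on which the atoms of the support can no longer compete.

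Put $a:=\sqrt{\nu/m}<1/\sqrt2$. If $\theta>\nu/7$, then $\Lambda\le C$, and it suffices to take $f=v$ from Lemma 11 with $b=\min\{a,\sqrt M\}$. Otherwise set
$$\delta:=\max\{\theta/\nu,\,-1/7\},\qquad b:=(1-\delta)a.$$
Then $\frac67a\le b\le\frac87a<1$ and $ab\le(\nu-\theta)/m=M$. Take $\mathcal G$ and $v$ from Lemma 11 for this $b$.

*The dictionary.* Let $\zeta:=\frac1{2A}$, and let $N\ge0$ be the largest integer with $Z:=1-Nb^2\ge2\zeta^2$. Put
$$u_1=\dots=u_N:=b,\qquad u_{N+1}:=\min\{b,\sqrt{Z-\zeta^2}\},\qquad \eta:=\sqrt{Z-u_{N+1}^2}.$$
Then $u_{N+1}\ge b\zeta$ and $\zeta\le\eta<\sqrt2\,\zeta$. Take orthonormal vectors $\psi_1,\dots,\psi_{N+1}$ orthogonal to $\mathcal G$, and form the unit vector
$$u:=\sum_{j=1}^{N+1}u_j\psi_j+\eta v.$$

In a further orthogonal summand, let $z_1,\dots,z_m$ be the vertices of a regular simplex centered at $0$, with $\|z_i\|^2=1-a^2$. The unit vectors $\xi_i:=au+z_i$ have mutual scalar products $\frac{ma^2-1}{m-1}=-M$, and
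$$u=(m\nu)^{-1/2}(\xi_1+\dots+\xi_m).\tag{4}$$
Let $\mathcal D:=\{\xi_i\}\cup\{\psi_j\}\cup\mathcal G$, and let $H$ be its closed span. For distinct $g,g'\in\mathcal G$ we have
$$|\langle\xi_i,\psi_j\rangle|\le ab,\qquad|\langle\xi_i,g\rangle|\le a\eta d_1\le ab,\qquad|\langle g,g'\rangle|\le b^2/2\le ab.$$
So $\mathcal D$ is $M$-coherent.

*The signal.* If $\theta\le0$, put $k:=0$. If $\theta>0$, put $k:=\lfloor\delta/b^2\rfloor+1$. In the latter case $M<\frac13$, so
$$kb^2\le kab\le\frac\delta{1-\delta}+M<\frac12,\tag{5}$$
and therefore $k\le N$. Define
$$f:=u+2\delta a(\psi_1+\dots+\psi_k).$$
For $\theta\le0$ this is the $m$-sparse vector $u$. For $\theta>0$ we have $\delta\le2\theta$, and hence
$$\sigma_m(f)^2\le\|f-u\|^2=4\delta^2ka^2\le4\delta^2(2\delta+1/m)\le C\Lambda^{-2}.$$
In both cases $1\le\|f\|\le C$, so we may normalize $f$ at the end.

*The first $N+1$ steps.* The numbers $t_j:=\langle f,\psi_j\rangle$ equal $(1+\delta)a$ for $j\le k$ and $u_j$ for $j>k$, so they are nonincreasing. Suppose that $0\le j\le N$ and
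$$f_j=\sum_{i>j}t_i\psi_i+\eta v.$$
We check that $\psi_{j+1}$ is selected next. Ties among the $\psi_i$ only relabel them, because equal values of $t_i$ have equal values of $u_i$.

For $g\in\mathcal G$ we have $|\langle f_j,g\rangle|\le\eta b/2<b\zeta\le t_{j+1}$. Each $\xi_i$ has scalar product $a\langle f_j,u\rangle\geq0$ with $f_j$. If $j<k$, then (5) gives
$$a\langle f_j,u\rangle\le a(1+2\delta kab)<t_{j+1}.$$
If $k\le j\le N$, then $jb^2\ge\delta$, and so
$$a\langle f_j,u\rangle=a(1-jb^2)\le b,$$
with equality only when $\delta=j=0$. For $j=N$ we also have $aZ<\sqrt{Z/2}\le\sqrt{Z-\zeta^2}$. Thus $a\langle f_j,u\rangle<t_{j+1}$, apart from the tie described in the theorem. We arrive at $f_{N+1}=\eta v$.

*The remaining steps.* The vector $\eta v_n$ is orthogonal to every $\psi_j$, and
$$|\langle\eta v_n,\xi_i\rangle|=a\eta^2|\langle v_n,v\rangle|\le\frac ab\,A\eta\cdot\eta d_{n+1}\le\frac{7}{6\sqrt2}\,\eta d_{n+1}<\eta d_{n+1}.$$
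So PGA selects only atoms of $\mathcal G$ from now on, and $f_{N+1+n}=\eta v_n$. Finally,
$$\|f_n\|\ge\|f_{N+1+n}\|\ge\zeta(1+2\nu n/m)^{-\alpha}.\qquad\square$$

## 5. Proofs

We begin with three lemmas. The first is standard.

**Lemma 12.** *Let $\Phi$ consist of at most $s$ atoms of an $M$-coherent dictionary, and let $\mu=(s-1)M$. Then*
$$\|\Phi x\|^2\ge(1-\mu)\|x\|_2^2,\qquad\|\Phi^*e\|_2^2\le(1+\mu)\|e\|^2,\qquad\|\Phi^*\Phi x\|_1\ge(1-\mu)\|x\|_1.$$

*Proof.* The symmetric matrix $\Phi^*\Phi-I$ has absolute row sums at most $\mu$. $\square$

The second lemma turns the repeated selection of an atom into decay of the coefficients.

**Lemma 13.** *For an $M$-coherent dictionary, $c_{t+1}\le(1+M)c_t$ for all $t$. If $\varphi_i=\varphi_j$ for some $i<j\le t$, then*
$$c_t\le M(c_{i+1}+\dots+c_{t-1}).$$

*Proof.* Step $t$ makes the scalar product of the residual with $\varphi_t$ zero, and changes every other scalar product by at most $Mc_t$. This gives the first claim. It also gives $c_j\le M(c_{i+1}+\dots+c_{j-1})$, since $\langle f_i,\varphi_i\rangle=0$. Now add the inequalities $c_{l+1}-c_l\le Mc_l$ for $j\le l<t$. $\square$

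The third lemma is a form of Sil'nichenko's bound that allows noise. Comparing two residuals as in (6) below is the idea of [5, 8]. Bounds involving both $\|f\|$ and $B$, with exponents up to $\frac16$, were proved by Temlyakov without noise in [9] and with noise in [10].

**Lemma 14.** *Let $\mathcal D$ be any dictionary. If $f=\sum_\varphi x_\varphi\varphi+e$ with $\sum|x_\varphi|\le B$ and $\|e\|\le\sigma$, then for all $N\ge1$*
$$\|f_N\|\le C\sigma+C\|f\|^{1-2\alpha}(B^2/N)^\alpha.$$

*Proof.* We may assume that $\|f\|=1$ and $\|f_N\|>K\sigma$, where the absolute constant $K\ge2$ will be chosen below. Then $B>\frac12$, and after replacing $B$ by $8B$ we have $B\ge4$.

Put $a_n:=\|f_n\|^2$ and $b_n:=B+c_1+\dots+c_n$. For $n\le k$, expanding first $f_n-f_k$ and then $f_n-e$ in atoms gives
$$a_n-c_{n+1}(b_k-b_n)\le\langle f_n,f_k\rangle\le b_nc_{k+1}+\sigma\sqrt{a_k}.\tag{6}$$
The case $k=n$ shows that
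$$c_{n+1}\ge\frac{a_n}{2b_n}>0\qquad(n\le N).\tag{7}$$

Let $a(x)$ be the piecewise linear function on $[B,b_N]$ with $a(b_n)=a_n$. Its slope on $(b_n,b_{n+1})$ is $-c_{n+1}$. Suppose that $x\in(b_n,b_{n+1})$ and $\lambda x\in(b_k,b_{k+1})$. Since $(\lambda-1)x>1\ge c_{n+1}$, we have $k>n$, and so $x<b_k<\lambda x$. The left side of (6) equals $a(x)+a'(x)(b_k-x)$. Thus, for almost every $x\in[B,b_N/\lambda]$,
$$a(x)+(\lambda-1)xa'(x)+xa'(\lambda x)\le\sigma\sqrt{a(x)}.\tag{8}$$

Consider the absolutely continuous function
$$V(x):=(\lambda-1)x^\gamma a(x)+\lambda^{-1}x^\gamma a(\lambda x)-\gamma\lambda^{-\gamma-1}\int_x^{\lambda x}t^{\gamma-1}a(t)\,dt.$$
By (1), $V'(x)$ is $x^{\gamma-1}$ times the left side of (8). Since $a$ decreases, (1) also gives
$$V(x)\ge\Big(\frac1\gamma-\frac1\lambda\Big)x^\gamma a(x),$$
and the constant here is positive. Moreover, $V(B)\le2B^\gamma$.

Let $B\le X\le b_N/\lambda$ and $Y:=\max_{[B,X]}x^\gamma a(x)$. Integrating $V'$, we obtain
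$$\Big(\frac1\gamma-\frac1\lambda\Big)Y\le2B^\gamma+\frac{2\sigma}\gamma\sqrt Y\,X^{\gamma/2}.$$
Hence $Y\le C(B^\gamma+\sigma^2X^\gamma)$. Taking $X=b_n/\lambda$ gives
$$a_n\le C\big((B/b_n)^\gamma+\sigma^2\big)\qquad(n\le N).$$
This bound is trivial if $b_n<\lambda B$, and its constant does not depend on $K$.

For $K$ large enough, the term with $\sigma^2$ can be absorbed into the left side, so $b_n\le CBa_n^{-1/\gamma}$. Note that $\frac1{2\alpha}=1+\frac2\gamma$. By convexity and (7),
$$a_{n+1}^{-1/(2\alpha)}-a_n^{-1/(2\alpha)}\ge a_n^{-2-2/\gamma}c_{n+1}^2\ge cB^{-2}\qquad(n<N).$$
Summing over $n$ gives $a_N\le C(B^2/N)^{2\alpha}$. $\square$

***Proof of Theorem 4.*** Fix $\sigma>\sigma_m(f)$. Write $f=h+e$, where $\|e\|\le\sigma$ and $h$ lies in the span of a set $S$ of at most $m$ atoms. Put
$$\ell:=\lfloor\theta m/4\rfloor,\quad s:=m+\ell,\quad\mu:=(s-1)M,\quad\eta:=\sigma\sqrt{\frac2{\ell+1}},\quad\omega:=\frac{4\eta}\theta.$$
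We have $s\le\frac54m$, $(2s-1)M\le1-\frac\theta2$ and $\ell+1\ge\frac{1+\theta m}5$. Consequently
$$\mu<\tfrac12,\qquad1-\mu\ge sM+\tfrac\theta2,\qquad\sqrt m\,\omega\le13\Lambda\sigma.\tag{9}$$

*Step 1: enlarging the support.* Let $T$ be the set of atoms $\varphi\notin S$ with $|\langle e,\varphi\rangle|>\eta$. By Lemma 12, $\sum\langle e,\varphi\rangle^2\le2\sigma^2$ over any set of at most $s$ atoms. Hence $|T|\le\ell$, the set $\Phi:=S\cup T$ has at most $s$ atoms, and
$$\sum_{\varphi\in T}|\langle e,\varphi\rangle|\le(\ell+1)\eta,\qquad\|\Phi^*e\|_1\le s\eta.\tag{10}$$

Suppose that $\varphi_1,\dots,\varphi_{t-1}\in\Phi$. Then $f_{t-1}=\Phi x+e$, with $x$ supported on $S$ and the atoms already selected. By Lemma 12 and (10),
$$sc_t\ge\|\Phi^*f_{t-1}\|_1\ge(1-\mu)\|x\|_1-s\eta.$$
Together with (9), this yields
$$\|x\|_1\le2s(c_t+\eta),\qquad M\|x\|_1\le(1-\tfrac\theta2)(c_t+\eta).\tag{11}$$
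If $\varphi_t\notin S$ is selected for the first time, then $c_t\le M\|x\|_1+|\langle e,\varphi_t\rangle|$. If also $c_t>\omega$, it follows that
$$|\langle e,\varphi_t\rangle|\ge\tfrac\theta2c_t-\eta>\tfrac\theta4c_t>\eta,\tag{12}$$
so $\varphi_t\in T$.

Let $\tau$ be the first index with $c_\tau\le\omega$. It exists because $\sum c_t^2<\infty$. By induction, $\varphi_t\in\Phi$ for all $t<\tau$.

*Step 2: a rough rate.* Before time $\tau$, some atom repeats among any $s+1$ consecutive steps. Lemma 13 therefore gives $c_t\le\mu\max_{t-s<i<t}c_i$ for $s<t<\tau$. The first claim of that lemma, with $(1+M)^{s-1}<2$, gives $c_t\le2c_i$ for $i\le t<i+s$. By induction on $t$,
$$c_t\le2\mu^{\lfloor(t-i)/s\rfloor}c_i\qquad(1\le i\le t<\tau).\tag{13}$$
Some $i\le m$ has $c_i\le\|f\|/\sqrt m$. Thus $c_t\le W:=2\|f\|/\sqrt m$ for $m\le t<\tau$.

*Step 3: the exact rate.* For $t<\tau$, let $\ell_t$ be the number of distinct atoms of $T$ among $\varphi_1,\dots,\varphi_t$. By (12) and (13), each of them satisfies $|\langle e,\varphi\rangle|\ge\theta c_t/8$. By (10) and the inequality $\ell+1\le s-1$,
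$$M\ell_tc_t\le2M(\ell+1)\omega\le\omega.\tag{14}$$
We claim that
$$c_t\le Wq^{t-m-s}+2\omega q^{-s}\qquad(m\le t<\tau).\tag{15}$$

For $t\le m+s$ this follows from Step 2. Let $t>m+s$, assume (15) for smaller indices, and put $y:=Wq^{t-m-s}$. We may suppose that $c_t>y$. At most $m+\ell_t$ distinct atoms have been selected, so Lemma 13 gives
$$c_t\le M\sum_{i=1}^{m+\ell_t-1}c_{t-i}\le yM\sum_{i=1}^{m-1}q^{-i}+M\ell_t\,yq^{-s}+2\mu\omega q^{-s}.$$
The first term equals $y$ by (2). The other two are each at most $\omega q^{-s}$, by (14) and (9). This proves (15).

Since $(m-1)M\ge\mu/2\ge\mu^2$ and $s\le\frac54m$, (3) gives $q^{-s}\le\mu^{-5}$. Let
$$j:=\min\{\tau,\ k+m+6s\}\le k+9m.$$
If $j=\tau$, then $c_j\le\omega$. Otherwise $c_j\le2\mu^5c_{k+m+s}$ by (13), and we can use (15). In either case
$$c_j\le Wq^k+4\omega.$$

*Step 4: the remaining iterations.* Put $E:=q^k\|f\|+\Lambda\sigma$. By (9), $c_j+\eta\le CE/\sqrt m$. By (11), $f_{j-1}=\Phi x+e$ with $\|x\|_1\le C\sqrt m\,E$. Also
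$$\|f_{j-1}\|^2\le c_j\|x\|_1+\sigma\|f_{j-1}\|,$$
and $\Lambda\ge\frac12$, so $\|f_{j-1}\|\le CE$.

Apply Lemma 14 to $f_{j-1}$, with $N=k+n-j+1\ge n/10$. We get
$$\|f_{k+n}\|\le C\sigma+CE(m/n)^\alpha.$$
It remains to let $\sigma$ decrease to $\sigma_m(f)$. $\square$

***Proof of Lemma 11.*** We prescribe the scalar products of the residuals so that the inequalities in (6) are nearly equalities, and then recover the atoms from them.

*Step 1: a kernel.* Let $w(x):=\gamma x^{-\gamma-1}$. All kernels below are symmetric, and we give their formulas for $x\le y$, writing $t=y/x$. Define
$$R(x,y):=\begin{cases}x^{-\gamma}-(y-x)w(x),&t\le\lambda,\\ x\,w(y),&t\ge\lambda.\end{cases}$$
By (1), the two formulas agree at $t=\lambda$. Also by (1), $\lambda=\frac{(1+\gamma)^2}{\gamma(2+\gamma)}$, and hence $(1+\gamma)(\lambda-1)\lambda^{\gamma+1}=1$. Differentiation now gives
$$-\partial_yR=w(x)\min\{1,(\lambda/t)^{\gamma+2}\},\qquad\partial_xR=w(y)\min\{1,(1+\gamma)(t-1)t^{\gamma+1}\}.\tag{16}$$
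In particular, $R$ is positive and is continuously differentiable off the diagonal.

Put $\beta:=1+\gamma/2$ and $L:=\ln\lambda$. Then $R(x,y)=(xy)^{-\gamma/2}\kappa(\ln t)$, where
$$\kappa(u)=\begin{cases}(1+\gamma)e^{\gamma|u|/2}-\gamma e^{\beta|u|},&|u|\le L,\\ \gamma e^{-\beta|u|},&|u|\ge L.\end{cases}$$
Since $\kappa'(0\pm)=\mp\gamma/2$, we have, in the sense of distributions,
$$-\kappa''+\beta^2\kappa=\gamma\delta_0+(1+\gamma)^2e^{\gamma|u|/2}\mathbf 1_{[-L,L]}.$$
Now $\int_{-L}^L\cos\xi u\,du\ge-2L/\pi$, and by convexity $\int_{-L}^L(e^{\gamma|u|/2}-1)\,du\le L(\lambda^{\gamma/2}-1)$. Taking Fourier transforms, we find
$$(\xi^2+\beta^2)\hat\kappa(\xi)\ge\gamma-2L(1+\gamma)^2\Big(\frac1\pi+\frac{\lambda^{\gamma/2}-1}2\Big)>\gamma-0.5\cdot4.7\cdot0.4>0.2.$$
Here we used $L<0.25$, $(1+\gamma)^2<4.7$ and $\lambda^{\gamma/2}<1.16$.

The kernel $\max(x,y)^{-\gamma}$ corresponds in the same way to $e^{-\gamma|u|/2}$, whose Fourier transform is $\gamma/(\xi^2+\gamma^2/4)$. By Fourier inversion, there is an absolute $c_*>0$ such that
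$$R(x,y)-c_*\max(x,y)^{-\gamma}\ \text{ is positive semidefinite.}\tag{17}$$

*Step 2: making room for discretization.* Let $P(x,y):=(y-x)y^{-\gamma-2}$ and $Q:=R+\rho P$, where $\rho>0$ is small. We have
$$\partial_xP=-\frac{w(y)}{\gamma y},\qquad\partial_yP=\frac{w(x)}{\gamma x}\,\chi(t),\qquad\chi(t):=\frac{\gamma+2-(\gamma+1)t}{t^{\gamma+3}}.$$
The function $\chi$ is bounded on $[1,\infty)$ and has a positive minimum on $[1,\frac43]$. For $t\ge\frac43$, the first minimum in (16) is at most $(3\lambda/4)^{\gamma+2}<1$. Thus (16) shows that, for an absolute $c_0>0$, all small $\rho$ and all $z\ge1$,
$$Q(z,\cdot)\text{ is Lipschitz on }[1,\infty)\text{ with constant }w(z)(1-c_0\rho/z).\tag{18}$$
The same formulas show that $Q(z,\cdot)$ decreases on $[z,\frac43z]$, and that
$$|\partial_xQ(x,y)|\le C(t-1+\rho)\,w(y)\qquad(1\le x<y).\tag{19}$$

*Step 3: the grid.* Let $\varepsilon>0$ be small, and put $\rho:=3\varepsilon/c_0$. Starting from $x_0:=1$, define $x_n=x_{n-1}+h_n$ by the equation
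$$h_n=\varepsilon w_n,\qquad\text{where } w_n\text{ is the mean of }w\text{ on }[x_{n-1},x_n].$$
Since $w$ decreases, this equation has a unique positive solution, and $h_n\le\gamma\varepsilon$. Since $h_n\ge\varepsilon w(x_n)$, we have $x_n\to\infty$.

Put $a_n:=x_n^{-\gamma}=Q(x_n,x_n)$ and $d_n:=h_n/\sqrt\varepsilon$. Then
$$d_n^2=h_nw_n=a_{n-1}-a_n,\qquad d_kd_{n+1}=h_kw_{n+1},\qquad d_{n+1}/d_n=1+O(\varepsilon).$$
Since $\gamma(\gamma+1)<3$, we also have $w_{n+1}\ge w(x_{n+1})>w(x_n)(1-3\varepsilon/x_n)$. So (18) implies
$$|Q(x_n,x_{k-1})-Q(x_n,x_k)|<d_kd_{n+1}\qquad(n\ge0,\ k\ge1).\tag{20}$$
The numbers $e_n:=Q(x_{n-1},x_n)-a_n$ satisfy
$$0<e_n\le C\varepsilon d_n^2.\tag{21}$$
The lower bound is (20) for the pair of indices $(n-1,n)$, and the upper bound follows from (19).

Define $U_{nk}:=Q(x_n,x_k)$ for $n,k\ge0$, with the exception that $U_{n-1,n}=U_{n,n-1}:=a_n$.

*Step 4: the atoms.* For a symmetric array $F$, put
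$$(\Delta F)_{jk}:=\frac{F_{j-1,k-1}-F_{j-1,k}-F_{j,k-1}+F_{jk}}{d_jd_k}\qquad(j,k\ge1).$$
We apply $\Delta$ to kernels by restricting them to the grid. The matrix $G:=\Delta U$ has unit diagonal, and
$$G=\Delta R+\rho\,\Delta P+J,$$
where, by (21), $J$ is five-diagonal with entries $O(\varepsilon)$.

Applied to $\max(x,y)^{-\gamma}$, the operation $\Delta$ gives the identity matrix. So (17) implies $\Delta R\ge c_*I$. By (16), $\partial_xR$ is Lipschitz in $y$ on $\{1\le x\le y\}$, with an absolute constant. Hence for $j\ne k$
$$|(\Delta R)_{jk}|\le C\frac{h_jh_k}{d_jd_k}=C\varepsilon.$$

Next, $|(\Delta P)_{kk}|=2x_k^{-\gamma-2}/w_k\le2$. Since $\partial_y\partial_xP=(\gamma+2)y^{-\gamma-3}$, for $j\neq k$ we have
$$|(\Delta P)_{jk}|\le C\varepsilon\,x_{\max(j,k)}^{-\gamma-3}\le Ch_kx_k^{-2}.$$
Moreover, $\sum_kh_kx_k^{-2}\le\int_1^\infty x^{-2}dx=1$. So the symmetric matrix $\rho\,\Delta P+J$ has absolute row sums $O(\varepsilon)$.

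For small $\varepsilon$, every finite section of $G$ is therefore positive definite. Thus $G$ is the Gram matrix of a sequence of unit vectors $\mathcal G=\{g_k\}_{k\ge1}$ with coherence at most $C\varepsilon$. We work in their closed span.

*Step 5: the residuals.* For $n,k<l$, telescoping gives
$$\Big\langle\sum_{n<i\le l}d_ig_i,\ \sum_{k<i\le l}d_ig_i\Big\rangle=U_{nk}-U_{nl}-U_{lk}+U_{ll}.$$
For $k=n$ the right side is at most $a_n+a_l$, so the series $v_n:=\sum_{i>n}d_ig_i$ converge. Since $U_{nl}\to0$ as $l\to\infty$, we get $\langle v_n,v_k\rangle=U_{nk}$. In particular, $v:=v_0$ is a unit vector, and
$$d_k\langle v_n,g_k\rangle=U_{n,k-1}-U_{nk}.$$
For $k=n+1$ the right side is $d_{n+1}^2$. For all other $k$, its absolute value is strictly less than $d_kd_{n+1}$:

- For $k=n$ it is zero.
- For $k=n-1$ it equals $Q(x_{n-2},x_n)-Q(x_n,x_n)$, which is $O(\varepsilon d_n^2)$ by (19).
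- For $k=n+2$ it equals $[Q(x_n,x_{n+1})-Q(x_n,x_{n+2})]-e_{n+1}$. The bracket is nonnegative, since $Q(x_n,\cdot)$ decreases there. By (20) and (21), both the bracket and $e_{n+1}$ lie in $[0,d_{n+2}d_{n+1})$.
- For the remaining $k$ this is (20).

So PGA applied to $v$ has a unique realization, with residuals $v_n$ and coefficients $d_n$.

Finally, $d_1\le\gamma\sqrt\varepsilon$, and
$$0\le\langle v_n,v\rangle\le Q(1,x_n)\le Cw(x_n)\le Cd_{n+1}/\sqrt\varepsilon.$$
Also $x_n^{\gamma+2}-x_{n-1}^{\gamma+2}\le(\gamma+2)x_n^{\gamma+1}h_n\le C\varepsilon$, which gives
$$\|v_n\|=x_n^{-\gamma/2}\ge(1+C\varepsilon n)^{-\alpha}.$$
The lemma follows on taking $\varepsilon$ to be a small absolute multiple of $b^2$. $\square$

***Proof of Corollary 6.*** Let $\nu>0$ and $\|f\|\le1$. By Lemma 12, the projection of $f$ onto the span of any $m$ atoms has coefficients of $\ell_1$ norm at most $\sqrt{m/\nu}$. Lemma 14 then gives
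$$\|f_n\|\le C\sigma_m(f)+C\Big(\frac m{\nu n}\Big)^\alpha.$$
This proves the upper bound when $\theta\le0$, and also when $\theta>0$ and $\Lambda\sigma>1$. In the remaining case, apply Theorem 4 with
$$k=\Big\lceil\frac{\ln(1/\varepsilon)}{\ln(1/q)}\Big\rceil,\qquad n=\big\lceil Cm\big(1+(\Lambda\sigma/\varepsilon)^{1/\alpha}\big)\big\rceil.$$

For the lower bounds, write $N=N(\varepsilon,\sigma)$, and first let $\theta>0$. The normalized sum of $m$ orthonormal atoms gives $N\ge m/2$. Theorem 9 gives
$$N+m\ge\frac{\ln(1/(2\varepsilon))}{\ln(1/q)}.$$
Theorem 10, with the signal multiplied by $\min\{1,\Lambda\sigma/C\}$, gives
$$N+m\ge cm\big(\min\{1,\Lambda\sigma\}/\varepsilon\big)^{1/\alpha}.$$
These three estimates prove the first case.

If $\theta\le0<\nu$, Theorem 10 gives $1+\nu N/m\ge c\varepsilon^{-1/\alpha}$, which suffices when $\varepsilon$ is below a small absolute constant. If $\nu\le0$, apply this last bound with coherence $M'<\frac1{m-1}\le M$, and let $M'\to\frac1{m-1}$. $\square$

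***Proof of Corollary 7.*** As in [11], we restart PGA from $f_j$ and use $\sigma_{2j}(f_j)\le\sigma_j(f)$. For $jM\le\frac18$, apply Theorem 4 to $f_j$ with $m=k=2j$ and $n=20j$. Here $\theta\ge\frac12$, and $q^k\le2jM$ by (3). So
$$\|f_{23j}\|\le CjM\|f_j\|+Cj^{-r}.$$
For $jM\le c(r)$, the coefficient of $\|f_j\|$ is at most $\frac12\,23^{-r}$. Induction along the powers of $23$ then bounds $j^r\|f_j\|$ by $C(r)$ in this range. Monotonicity of $\|f_n\|$ extends the bound to all $n\le1/M$, with a larger $C(r)$. $\square$

***Proof of Corollary 8.*** In this proof the constants depend on $p$. Let $y$ be the coefficient sequence of $f$ with its $j$ largest entries in absolute value removed, and let $e$ be the corresponding sum of atoms. Then $\|y\|_1\le j^{1/2-r}$ and $\|y\|_2\le j^{-r}$. For $j\le1/M$ it follows that
$$\|e\|^2\le\|y\|_2^2+M\|y\|_1^2\le2j^{-2r}.$$
Corollary 7 now gives the upper bound for $n\le1/M$.

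Let $n>1/M$. If $M>\frac14$, use Lemma 14 with $B=1$ and $\sigma=0$. Otherwise take $j=\lfloor\frac1{4M}\rfloor$. The vector $f_j-e$ is a combination of at most $2j$ atoms and has norm at most $Cj^{-r}$. By Lemma 12, $f_j$ therefore has an expansion with coefficients of $\ell_1$ norm at most $Cj^{1/2-r}$. Lemma 14, applied to $f_j$ with $\sigma=0$, yields
$$\|f_n\|\le Cj^{-r}(j/n)^\alpha\le CM^{r-\alpha}n^{-\alpha}.$$

For the lower bound when $n\le1/M$, take $2n$ orthonormal atoms with coefficients $(2n)^{-1/p}$. When $n>1/M$, use Theorem 10 with $m=\lceil1/M\rceil$ and coherence $\frac1{2m-1}\le M$. By (4), the coefficients of that signal have $\ell_p$ quasi-norm at most $\sqrt2\,m^r$. After rescaling,
$$\|f_n\|\ge cm^{-r}(1+n/m)^{-\alpha}\ge cM^{r-\alpha}n^{-\alpha}.\qquad\square$$
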